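# Directional weak convexity, hypomonotonicity and martingale cotype

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis and Georgiev proved that a maximal cyclically hypomonotone operator is, on an open connected subset of its domain, the Clarke subdifferential of a locally Lipschitz d-weakly convex function. In finite dimensions such a function is weakly convex. We determine the Banach spaces in which this remains true for all such functions: they are the finite dimensional spaces and the spaces that fail a directional form of martingale cotype 2. The latter include $\ell_\infty/c_0$ and, for uncountable $\Gamma$, the spaces $c_0(\Gamma)$ and $\ell_p(\Gamma)$ with $p>2$. In the opposite direction, for every modulus $\omega$, every separable infinite dimensional Banach space carries a Lipschitz d-weakly convex function that is not, on any ball, a difference of two continuous $\omega$-semiconvex functions. On $\ell_2$ this function can be taken of class $C^1$.

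**Key words** Hypomonotonicity, weak convexity, d.c. function, martingale cotype.

**AMS Subject Classification** *Primary* 49J52; 46B20; *Secondary* 47H05.

## 1 Introduction

Rockafellar proved that a locally Lipschitz function on $\mathbb R^n$ has a hypomonotone Clarke subdifferential exactly when it is lower-$C^2$, or equivalently, when it is locally the difference of a convex function and a convex quadratic function ([14]). The same class is described by weak convexity ([15]), which makes sense in any real Banach space $X$. A function $f$ on an open set $U\subset X$ is *weakly convex* if each $x_0\in U$ admits $\delta,\rho>0$ such that

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\rho\, t(1-t)\|x-y\|^2 \tag{1}$$

for all $x,y$ in the open ball $B(x_0,\delta)$ and all $t\in(0,1)$. An operator $T:X\rightrightarrows X^*$ is *hypomonotone* on $U$ if, with the same quantifiers, $\langle x^*-y^*,x-y\rangle\ge-\rho\|x-y\|^2$ for $x^*\in T(x)$ and $y^*\in T(y)$.

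For infinite dimensional spaces, Daniilidis and Georgiev [4] proposed a directional notion. The function $f$ is *d-weakly convex* if each $x_0\in U$ and each $e$ in the unit sphere $S_X$ admit $\delta,\rho>0$ such that (1) holds for all distinct $x,y\in B(x_0,\delta)$ with

$$\Big\|\frac{x-y}{\|x-y\|}-e\Big\|<\delta .$$

They also defined cyclic hypomonotonicity, which we shall use only through their integration theorem ([4, Theorem 14]). Here $\partial f$ is the Clarke subdifferential.

(H) Let $U\subset\operatorname{dom}(T)$ be nonempty, open and connected. Then $T$ is maximal cyclically hypomonotone on $U$ exactly when $T=\partial f$ on $U$ for a locally Lipschitz d-weakly convex $f:U\to\mathbb R$.

### Removing the dependence on the direction

In finite dimensions the function in (H) is weakly convex, by compactness of $S_X$. We ask in which other spaces this is so, and how much regularity survives when it is not. The answer depends on one property of the space. We say that $X$ has *directional cotype 2* if $S_X$ is an increasing union of symmetric open sets $A_k$ such that, for each $k$, the dyadic martingales in the unit ball that move only in directions of $A_k$ have uniformly bounded expected quadratic variation (Definition 4).

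A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$. A function is *$\omega$-semiconvex* on a ball if, for some $\rho$, it satisfies (1) there with $\|x-y\|\,\omega(\|x-y\|)$ in place of $\|x-y\|^2$. We prove the following dichotomy.

(A) If $X$ is finite dimensional or fails directional cotype 2, then every locally Lipschitz d-weakly convex function on an open subset of $X$ is weakly convex. Thus the operators in (H) are hypomonotone on $U$.

(B) If $X$ is infinite dimensional and has directional cotype 2, then for every modulus $\omega$ and every separable set $Z\subset X$ there is a Lipschitz d-weakly convex $f:X\to\mathbb R$ that is not a difference of two continuous $\omega$-semiconvex functions on any open ball meeting $Z$. If moreover $X$ has an equivalent locally uniformly rotund (LUR) norm, one can take $Z=X$.

All separable infinite dimensional spaces fall under (B). In particular, the function provided by (H) on $\ell_2$ may be nowhere d.c. (a difference of continuous convex functions). On the other hand, (A) holds in many infinite dimensional spaces. For example, if $\mu$ is semifinite, an infinite dimensional $L_p(\mu)$ falls under (A) precisely when $p>2$ and $\mu$ is not $\sigma$-finite. The first order notions of [4], [5], [9] have no such behavior (Remark 4).

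Both statements rest on an observation about open cones of directions (Lemma 2). Where a d-weakly convex function is very concave in one direction, it must be strongly convex in many others. Some spaces admit no bounded functions with that much convexity.

We know of no earlier work on this question, but several ingredients have precedents. The passage between martingale inequalities and convexity of an extremal function is the method of Pisier [13] and Burkholder [3]. Troyanski used martingales to characterize a directional renorming property (see [7, Theorem IV.6.8]), and Wang [16] has recently related martingale type 2 to second order properties of convex functions. The uncountability argument in Proposition 7 is modelled on the fact that $c_0(\Gamma)$ has no equivalent norm uniformly convex in every direction ([6]). The use of weak* null sequences to separate directional from uniform notions comes from Borwein and Fabian [2]. Functions on $\mathbb R^n$ that are convex in prescribed directions are studied in [11], [12]; in particular, [12] shows that they can be irregular along other lines. Finally, some non-Hilbertian spaces carry continuous quadratic forms that are not d.c. ([10]). These forms are weakly convex, so they do not give (B).

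Section 2 contains the cone estimate, examples concerning directional cotype 2, and the building blocks of the construction. Section 3 proves (A) and (B). We do not address the conjecture of [4] on operators that are not locally bounded.

## 2 Convexity along open sets of directions

Put $\Delta_vg(x)=g(x+v)+g(x-v)-2g(x)$. For a continuous function $g$ on an open convex set $V$, we write $D^2_vg\ge\kappa$ if

$$\Delta_{tv}g(x)\ge\kappa t^2\qquad\text{whenever }x\pm tv\in V.$$

Equivalently, all the functions $t\mapsto g(x+tv)-\kappa t^2/2$ are convex. The notation $D_v^2g\le\kappa$ is analogous. Thus (1), for pairs in a ball with $x-y$ parallel to $v\in S_X$, says that $D^2_vf\ge-2\rho$ on that ball.

An *open set of directions* is a nonempty, relatively open set $A\subset S_X$ with $A=-A$. We call $g$ *$A$-convex* if $D_e^2g\ge0$ for all $e\in A$. This is a local property. An *exhaustion* is an increasing sequence of open sets of directions whose union is $S_X$. All balls are open.

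### 2.1 Second derivatives along a cone

For $h\in S_X$ and $r>0$ consider, where it is defined, the average

$$g^{rh}(x)=\int_{-1}^1(1-|s|)\,g(x+srh)\,ds .$$

It inherits the Lipschitz constant of $g$ and every bound $D_v^2g\ge\kappa$. It is of class $C^2$ along lines parallel to $h$, with

$$\frac{d^2}{dt^2}\,g^{rh}(x+th)=r^{-2}\Delta_{rh}g(x+th). \tag{2}$$

**Lemma 1** *Let $g$ be Lipschitz on a ball, let $h\in S_X$, and suppose that $D_h^2g\ge-\kappa$ fails. Then some average $F=g^{rh}$ satisfies $D_h^2F\le-\kappa'$ on a smaller ball, for some $\kappa'>\kappa$.*

**Proof** There are $x$, $r>0$ and $\kappa'>\kappa$ with $\Delta_{rh}g(x)<-\kappa'r^2$. This inequality persists near $x$, and (2) applies. $\square$

**Lemma 2** *Let $g$ be continuous on an open convex set $V$. Let $e,h\in S_X$, $0<\delta\le1$, $\rho\ge0$ and $\tau=\delta/3$. Suppose that $D_v^2g\ge-\rho$ for all $v\in S_X$ with $\|v-e\|<\delta$.*

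(i) *If $D_e^2g\le\kappa$, then $D_h^2g\ge-(\kappa+2\rho)/\tau^2$.*

(ii) *If $D_h^2g\le-\kappa$, then $D_e^2g\ge\tau^2\kappa-2\rho$.*

**Proof** The vectors $e\pm\tau h$ have norm at most $4/3$, and their normalizations are within $2\tau<\delta$ of $e$. Hence $D^2_{e\pm\tau h}\,g\ge-2\rho$. Fix $x\in V$ and put $\gamma(s,t)=g(x+se+th)$. If $\gamma$ is smooth, adding these two inequalities cancels the mixed derivatives and gives

$$\gamma_{ss}+\tau^2\gamma_{tt}\ge-2\rho ,$$

which implies both assertions. In general, convolve $\gamma$ with a smooth probability density of small support in $\mathbb R^2$. The hypotheses are inequalities for second differences, so they survive convolution. The conclusions pass to the limit as the support shrinks. $\square$

**Remark 1.** Let $f$ be continuous. If $(x,t)\mapsto f(x)$ is d-weakly convex on $X\times\mathbb R$, then Lemma 2(i) with $e=(0,1)$ shows that $f$ is weakly convex. So the functions in (B) cease to be d-weakly convex when a dummy variable is added.

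The same mechanism gives pointwise regularity in every Banach space, and this limits how irregular the functions in (B) can be. Recall that $f$ is *approximately convex at* $x_0$ if, for each $\varepsilon>0$, inequality (1) holds near $x_0$ with $\varepsilon\|x-y\|$ in place of $\rho\|x-y\|^2$.

**Proposition 3** *Let $f$ be locally Lipschitz and d-weakly convex on an open set $U$, and let $L$ be a line.*

(i) *For almost every $x_0\in L\cap U$ there is $C$ such that $f(x_0+v)\ge f(x_0)+\langle x^*,v\rangle-C\|v\|^2$ for all $x^*\in\partial f(x_0)$ and all small $v\in X$.*

(ii) *$f$ is approximately convex at all but countably many points of $L\cap U$.*

**Proof** Let $e\in S_X$ be parallel to $L$ and let $x_0\in L\cap U$. For $x^*\in\partial f(x)$ put $R(w)=f(x+w)-f(x)-\langle x^*,w\rangle$. By the definition and [4, Lemma 9(i)], there are $\delta\in(0,1]$ and $\rho>0$ such that, for every nonzero $w$ whose direction is within $\delta$ of $e$ or of $-e$,

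$$D_w^2f\ge-\rho\|w\|^2\ \text{ on }B(x_0,\delta),\qquad R(w)\ge-\rho\|w\|^2\ \text{ if }x,\,x+w\in B(x_0,\delta).$$

Let $x$ be near $x_0$, let $v\neq0$ be small, and put $t=3\|v\|/\delta$. The vectors $(te\pm v)/2$ have norm at most $t$ and directions within $\delta$ of $e$. Therefore

$$R(v)+R(te)\ge2R\big((te+v)/2\big)-\rho t^2\ge-3\rho t^2 .$$

Since $R(te)=\Delta_{te}f(x)-R(-te)\le\Delta_{te}f(x)+\rho t^2$, we get

$$R(v)\ge-\Delta_{te}f(x)-4\rho t^2. \tag{3}$$

On $L\cap U$ the function $f$ is locally a convex function minus a quadratic. So $\Delta_{te}f(x_0)=O(t^2)$ for almost every $x_0$, and (3) gives (i).

Likewise, $\Delta_{te}f(x_0)=o(t)$ outside a countable set. The quantity $t^{-1}\Delta_{te}f(x)+\rho t$ is nondecreasing in small $t>0$ and continuous in $x$. At such an $x_0$ it follows that

$$\limsup_{x\to x_0,\ t\downarrow0}t^{-1}\Delta_{te}f(x)\le0 .$$

By (3), for each $\varepsilon>0$ we have $R(v)\ge-\varepsilon\|v\|$ when $x$ is near $x_0$ and $v$ is small. Apply this from an intermediate point of a segment to its two endpoints and take the convex combination. This gives (ii). $\square$

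### 2.2 Directional cotype

Let $A$ be an open set of directions. An *$A$-martingale* is a finite sequence $Y_0,\dots,Y_n$ of maps from $\{-1,1\}^n$ to $X$ such that $Y_0$ is constant and

$$Y_j(\sigma)=Y_{j-1}(\sigma)+\sigma_j\,d_j(\sigma_1,\dots,\sigma_{j-1}),$$

where each $d_j$ takes values in $\mathbb RA=\{te:t\in\mathbb R,\ e\in A\}$. Its *energy* is $\mathcal E(Y)=\sum_j\mathbb E\|d_j\|^2$, with respect to the uniform probability.

**Definition 4** *The set $A$ has* cotype 2 *if the energies of all $A$-martingales with values in $B(0,1)$ are bounded by one constant. The space $X$ has* directional cotype 2 *if it admits an exhaustion by sets of cotype 2.*

**Lemma 5** *An open set of directions $A$ has cotype 2 if, and only if, there is a Lipschitz function $g$ on some ball with $D_e^2g\ge2$ for all $e\in A$. The ball can be taken to be $B(0,1)$.*

**Proof** The last assertion follows on replacing $g$ by $r^{-2}g(x_0+r\,\cdot)$. If $g$ is such a function on $B(0,1)$, then

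$$\mathbb Eg(Y_j)-\mathbb Eg(Y_{j-1})=\tfrac12\mathbb E\,\Delta_{d_j}g(Y_{j-1})\ge\mathbb E\|d_j\|^2 ,$$

so $\mathcal E(Y)\le2\sup|g|$.

Conversely, let $C$ bound the energies. For $x\in B(0,1)$, let $-g(x)$ be the supremum of $\mathcal E(Y)$ over the $A$-martingales in $B(0,1)$ starting at $x$. Then $-C\le g\le0$. If $e\in A$, a first step from $x$ to $x\pm te$ can be followed by arbitrary $A$-martingales starting at these two points. Hence $\Delta_{te}g(x)\ge2t^2$ whenever $x\pm te\in B(0,1)$.

A bounded midpoint convex function on an open interval is convex, so $g$ is convex along the directions of $A$. Consequently

$$|g(x)-g(y)|\le2C\|x-y\|\qquad\text{if }x,y\in B(0,1/2)\text{ and }x-y\in\mathbb RA .$$

Fix $e\in A$ and $\tau\in(0,1)$ with $e+\tau S_X\subset\mathbb RA$. For distinct $x,y\in B(0,\tau/8)$, put $t=\|x-y\|/\tau$ and $z=x-te$. Then $z\in B(0,1/2)$, and both $x-z$ and $y-z$ lie in $\mathbb RA$. Thus $|g(x)-g(y)|\le6Ct$, and $g$ is Lipschitz on $B(0,\tau/8)$. $\square$

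**Proposition 6** *The following spaces have directional cotype 2:*

(i) *every space admitting a bounded linear injection into a Hilbert space, in particular every separable space and $\ell_\infty$;*

(ii) *$L_p(\mu)$, for $1\le p\le2$ and any measure $\mu$.*

**Proof** (i) If $J$ is the injection, apply Lemma 5 with $A_k=\{v\in S_X:\|Jv\|>1/k\}$ and $g(x)=k^2\|Jx\|^2$. Here and below, empty initial terms of the sequence $(A_k)$ are discarded.

(ii) For $1<p\le2$, the inequality $\|x+v\|^2+\|x-v\|^2\ge2\|x\|^2+2(p-1)\|v\|^2$ (see [1]) shows that $S_X$ itself has cotype 2.

For $p=1$, write $X$ isometrically as an $\ell_1$-sum of spaces $L_1(\mu_i)$ over probability measures. Put

$$g(x)=\sum_i\int\Big(\sqrt{1+x_i^2}-1\Big)d\mu_i,\qquad A_k=\Big\{v\in S_X:\ \sup_i\int\min(|v_i|,1)\,d\mu_i>\frac1k\Big\}.$$

Then $g$ is 1-Lipschitz and $(A_k)$ is an exhaustion. Given $v\in A_k$, choose $i$ for which the last integral exceeds $1/k$. If $\|x\|<1$, then $\mu_i(|x_i|>2k)\le1/(2k)$. So the integral of $|v_i|$ over $\{|x_i|\le2k\}$ is at least $1/(2k)$, and the Cauchy–Schwarz inequality gives

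$$\int v_i^2(1+x_i^2)^{-3/2}d\mu_i\ge c_k:=(2k)^{-2}(1+4k^2)^{-3/2}.$$

Taylor's formula with integral remainder and Tonelli's theorem now yield $D_v^2g\ge c_k$ on $B(0,1)$. Apply Lemma 5 to $2g/c_k$. $\square$

**Proposition 7** *Let $\Gamma$ be uncountable and $2<p<\infty$. If $X$ contains an isomorphic copy of $\ell_p(\Gamma)$ or of $c_0(\Gamma)$, then $X$ fails directional cotype 2.*

**Proof** In both cases there is a bounded linear injection $J:\ell_p(\Gamma)\to X$ with $\|J\|<1$. Let $u_\gamma$ be the image of the $\gamma$-th unit vector, and let $(A_k)$ be any exhaustion. Since $\Gamma$ is uncountable, there are $k$ and distinct $\gamma_1,\gamma_2,\dots$ with $u_{\gamma_i}\in\mathbb RA_k$ and $\|u_{\gamma_i}\|\ge1/k$ for all $i$. The $A_k$-martingale

$$Y_j=n^{-1/p}\sum_{i\le j}\sigma_iu_{\gamma_i},\qquad 0\le j\le n,$$

stays in $B(0,1)$. Its energy is at least $n^{1-2/p}/k^2$, which is unbounded in $n$. $\square$

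Proposition 7 applies to $\ell_\infty/c_0$, where an uncountable almost disjoint family of infinite subsets of $\mathbb N$ spans a copy of $c_0(\Gamma)$. It also applies to $C(K)$ when the compact Hausdorff space $K$ has uncountably many disjoint nonempty open sets.

Now let $2<p\le\infty$ and let $\mu$ be semifinite. If $\mu$ is $\sigma$-finite, then $L_p(\mu)$ is isometric to the $L_p$ space of a finite measure, so it injects into a Hilbert space. Otherwise, a maximal family of essentially disjoint sets of finite positive measure is uncountable, and Proposition 7 applies. So in this range $L_p(\mu)$ has directional cotype 2 exactly when $\mu$ is $\sigma$-finite.

**Remark 2.** Directional cotype 2 is strictly weaker than injectability into a Hilbert space. Take $X=L_1(\{-1,1\}^\Gamma)$ with $\Gamma$ uncountable, and let $J$ be a bounded linear map from $X$ to a Hilbert space. Any sequence of distinct coordinate functions is weakly null, so its image is norm null by the Dunford–Pettis property. Hence $J$ annihilates all but countably many coordinate functions.

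### 2.3 Oscillating functions

**Lemma 8** *Let $X$ be infinite dimensional with directional cotype 2. There is an exhaustion $(A_k)$ such that, for each $k$, some Lipschitz $A_k$-convex function on $B(0,1)$ is not convex.*

**Proof** Suppose first that $S_X$ does not have cotype 2. Take an exhaustion by sets $A_k$ of cotype 2, and let $g$ be given by Lemma 5 for $A_k$. By the same lemma, $D_h^2g\ge2$ fails for some $h\in S_X$. Choose $h^*\in X^*$ with $\|h^*\|=h^*(h)=1$. Then $g-(h^*)^2$ is $A_k$-convex and is not convex along $h$.

Suppose now that $S_X$ has cotype 2, and let $g$ be the corresponding function on $B(0,1)$. Fix $K>8\sup|g|$. By the Josefson–Nissenzweig theorem ([8, Chapter XII]), $X^*$ contains a weak* null sequence $(x_n^*)$ of unit vectors. The sets

$$A_k=\Big\{v\in S_X:\ \sup_{n\ge k}|x_n^*(v)|<K^{-1/2}\Big\}$$

form an exhaustion, and $g_k=g-K(x_k^*)^2$ is $A_k$-convex. If $x\in B(0,1)$ and $x_k^*(x)=1/2$, then $\Delta_xg_k(0)\le4\sup|g|-K/2<0$. $\square$

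The next lemma turns one local failure of convexity into an oscillation along a whole line.

**Lemma 9** *Let $A$ be an open set of directions. Suppose that some Lipschitz $A$-convex function on a ball is not convex. Then there are $h\in S_X$, $a\in(0,1]$, $M>0$ and a 1-Lipschitz $A$-convex function $G:X\to\mathbb R$ such that $D_v^2G\ge-M$ for all $v\in S_X$ and, for $j\in\mathbb Z$,*

$$G(jh)=\begin{cases}0,& j\text{ even},\\-a,& j\text{ odd}.\end{cases} \tag{4}$$

**Proof** By Lemma 1 there are $h\in S_X$ and a Lipschitz $A$-convex function $F$ on a ball that is strictly concave along $h$. Choose $h^*$ with $\|h^*\|=h^*(h)=1$. After translating, dilating and subtracting a continuous affine function, we may assume that $F$ is $L$-Lipschitz on $B(0,3)$, that $F(0)=0$, and that $t\mapsto F(th)$ attains its maximum at $0$. By strict concavity and compactness, there is $\eta\in(0,1/2]$ with

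$$F(th)+4L\eta\le F\big((t-\operatorname{sgn}t)h\big)\qquad\text{for }1\le|t|\le2 . \tag{5}$$

*Step 1. A periodic function on a tube.* Put

$$q(x)=\|x-h^*(x)h\|,\qquad W=\{q<2\eta\},\qquad I_r(x)=\{j\in\mathbb Z:|h^*(x)-j|<r\},$$

and define

$$H(x)=\max_{j\in I_1(x)}F(x-jh),\qquad x\in W .$$

Then $H(x+h)=H(x)$ and $|H|\le2L$.

Let $x\in W$, $j\in I_2(x)$ and $t=h^*(x)-j$. Then $x-jh\in B(0,3)$ and $|F(x-jh)-F(th)|\le2L\eta$. If $|t|\ge1$, the index $j'=j+\operatorname{sgn}t$ belongs to $I_1(x)$, and (5) gives $F(x-jh)\le F(x-j'h)$. Hence any index set between $I_1(x)$ and $I_2(x)$ produces the same maximum.

If $y\in W\cap B(x,1/2)$, then $I_1(y)\subset I_{3/2}(x)\subset I_2(y)$. So $H$ is locally the maximum of a fixed finite family of translates of $F$. It is therefore $L$-Lipschitz and $A$-convex on the convex set $W$.

*Step 2. Extension to $X$.* The function $Q=4Lq/\eta-2L$ is convex and Lipschitz, and $Q>2L\ge H$ where $\eta<q<2\eta$. Hence the formulas

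$$G_0=\max(H,Q)\ \text{ on }W,\qquad G_0=Q\ \text{ on }\{q>\eta\}$$

agree on the overlap of these two open sets. They define a Lipschitz $A$-convex function on $X$ with period $h$. On the line $\mathbb Rh$ we have $G_0=H$, so $G_0(h/2)<0=G_0(0)$.

*Step 3. Averaging in one direction.* Fix $e\in A$ and let $G_1=G_0^{re}$, with $r$ so small that $G_1(h/2)<G_1(0)$. This function is Lipschitz and $A$-convex, and has period $h$. By (2), $D_e^2G_1\le2\operatorname{Lip}(G_0)/r$. Since $A$ is open, Lemma 2(i) with $\rho=0$ bounds $D_v^2G_1$ from below, uniformly in $v\in S_X$. Take $G(x)=c\,(G_1(x/2)-G_1(0))$ with $c>0$ small. $\square$

In nonseparable spaces we need to place such oscillations at many points at once. Call a nonempty set $N\subset X$ *uniformly exposed* if there are $\lambda\in(0,1/2]$, $r>0$ and $\frac12$-Lipschitz affine functions $\ell_z$, $z\in N$, such that

$$\ell_y(y)-\ell_z(y)\ge\lambda\|y-z\|+2r\qquad\text{for distinct }y,z\in N. \tag{6}$$

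Every singleton is uniformly exposed.

**Lemma 10** *If $X$ has an equivalent LUR norm, then some countable union of uniformly exposed sets is dense in $X$.*

**Proof** Let $\varphi$ be the square of the LUR norm. For each $z\in X$ choose a continuous affine function $\alpha_z\le\varphi$ with $\alpha_z(z)=\varphi(z)$. Then

$$\varphi(x)-\alpha_z(x)\ge\varphi(x)+\varphi(z)-2\varphi\big((x+z)/2\big).$$

By local uniform rotundity, the right side has a positive infimum on each sphere centered at $z$. Also, $\varphi-\alpha_z$ is convex and vanishes at $z$. Hence, for each integer $i\ge1$, the sets

$$Z_{i,k}=\Big\{z:\ \operatorname{Lip}(\alpha_z)\le k,\ \ \varphi(x)-\alpha_z(x)\ge\frac{\|x-z\|}k\ \text{ whenever }\|x-z\|\ge\frac1i\Big\},\qquad k\ge1,$$

cover $X$. In each nonempty $Z_{i,k}$ choose a maximal subset $N_{i,k}$ whose points are at mutual distances at least $1/i$. The union of these sets is dense. Each $N_{i,k}$ satisfies (6) with $\ell_z=\alpha_z/(2k)$, $\lambda=1/(4k^2)$ and $r=1/(8ik^2)$. $\square$

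## 3 Regularity of the integrals of cyclically hypomonotone operators

The following theorem contains (A) and (B).

**Theorem 11** *For a real Banach space $X$ the following are equivalent:*

(i) *some locally Lipschitz d-weakly convex function on an open subset of $X$ is not weakly convex;*

(ii) *$X$ is infinite dimensional and has directional cotype 2;*

(iii) *for every modulus $\omega$ and every separable set $Z\subset X$, there is a Lipschitz d-weakly convex $f:X\to\mathbb R$ that is not a difference of two continuous $\omega$-semiconvex functions on any ball meeting $Z$.*

*If these conditions hold and $X$ has an equivalent LUR norm, then* (iii) *also holds with $Z=X$.*

**Proof** For (iii)$\Longrightarrow$(i), take $\omega(t)=t$ and $Z=\{0\}$.

We prove (i)$\Longrightarrow$(ii). Let $f$ be as in (i), and let $x_0$ be a point at which weak convexity fails. Consider the integers $k$ so large that $f$ is defined and Lipschitz on $B(x_0,1/k)$. Let $A_k$ consist of those $e\in S_X$ for which there is $\delta>1/k$ such that

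$$D_v^2f\ge-k\ \text{ on }B(x_0,1/k)\qquad\text{for all }v\in S_X\text{ with }\|v-e\|<\delta .$$

These sets are open, symmetric and increasing. They cover $S_X$ because $f$ is d-weakly convex. None of them equals $S_X$, by the choice of $x_0$. Hence $S_X$ is not compact, and $X$ is infinite dimensional.

Fix $k$ with $A_k\neq\emptyset$, and put $\tau=1/(3k)$ and $\kappa=(2k+2)/\tau^2$. There is $h\in S_X$ for which $D_h^2f\ge-\kappa$ fails on $B(x_0,1/k)$. Apply Lemma 1 to the restriction of $f$ to this ball. We obtain a Lipschitz average $F$ on a smaller ball, which satisfies $D_h^2F\le-\kappa$ and inherits all the lower bounds defining $A_k$. Lemma 2(ii), with $\delta=1/k$ and $\rho=k$, gives

$$D_e^2F\ge\tau^2\kappa-2k=2\qquad\text{for all }e\in A_k .$$

By Lemma 5, $A_k$ has cotype 2.

It remains to prove (ii)$\Longrightarrow$(iii) and the last assertion. We may assume $Z\ne\emptyset$. Choose uniformly exposed sets $N_1,N_2,\dots$ whose union is dense in $Z$, each occurring infinitely often in the list. For separable $Z$ use singletons, and in the LUR case use Lemma 10. Let $\lambda_n$, $r_n$, $\ell_{n,z}$ be the data in (6) for $N_n$. Let $(A_n)$ be the exhaustion of Lemma 8, and let $G_n,h_n,a_n,M_n$ be given by Lemma 9 for $A_n$.

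*Step 1. Placing the oscillations.* For $s>0$ put

$$g_{n,s}(x)=\sup_{z\in N_n}\Big[\ell_{n,z}(x)+\lambda_n\,s\,G_n\Big(\frac{x-z}s\Big)\Big].$$

Each bracket is 1-Lipschitz and $A_n$-convex, and satisfies $D_v^2\ge-M_n/s$ for all $v\in S_X$. We have $sG_n(x/s)\le\|x\|$. So by (6), at a point $y\in N_n$ the bracket with $z=y$ exceeds every other bracket by at least $2r_n$. It follows that $g_{n,s}$ is finite, has the three properties just listed, and satisfies

$$g_{n,s}(x)=\ell_{n,y}(x)+\lambda_n\,s\,G_n\Big(\frac{x-y}s\Big)\qquad\text{for }y\in N_n,\ x\in B(y,r_n). \tag{7}$$

*Step 2. Measuring the oscillations.* For $y\in X$, $h\in S_X$ and an integer $m\ge1$, put $s=m^{-3/2}$ and define the seminorm

$$\Lambda_{y,h,m}(u)=\frac1{m^2s}\sum_{|j|<m}(m-|j|)\,\big|\Delta_{sh}u(y+jsh)\big| .$$

It involves only values of $u$ at distance at most $ms=m^{-1/2}$ from $y$. The weights $m-|j|$ add up to $m^2$, so

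$$\Lambda_{y,h,m}(u)\le2\operatorname{Lip}(u). \tag{8}$$

Summation by parts gives

$$\sum_{|j|<m}(m-|j|)\,\Delta_{sh}u(y+jsh)=\Delta_{msh}u(y).$$

Suppose that all the second differences on the left are at least $-\theta s$, where $\theta\ge0$. Each of them then satisfies $|\Delta|\le\Delta+2\theta s$, whence

$$\Lambda_{y,h,m}(u)\le m^{-1/2}\Delta_{msh}u(y)+2\theta . \tag{9}$$

*Step 3. Construction of $f$.* Put $\varepsilon_1=1/2$, $b_n=\varepsilon_n\lambda_na_n$ and $\varepsilon_{n+1}=b_n/8$. Then $\sum_n\varepsilon_n\le1$ and $\sum_{i>n}\varepsilon_i\le b_n/4$. We choose integers $m_n\ge n$ inductively, and set

$$s_n=m_n^{-3/2},\qquad f_n=\varepsilon_n\big(g_{n,s_n}-g_{n,s_n}(0)\big).$$

Suppose $m_1,\dots,m_{n-1}$ have been chosen. The function $\Phi_n=\sum_{i<n}f_i$ is 1-Lipschitz and satisfies $D_v^2\Phi_n\ge-R_n$ for all $v\in S_X$, where $R_n=\sum_{i<n}\varepsilon_iM_i/s_i$. By (9),

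$$\Lambda_{y,h_n,m}(\Phi_n)\le 2m^{-1}+2R_nm^{-3/2}\qquad\text{for all }y\in X.$$

We can therefore take $m_n$ so large that

$$m_n^{-1/2}<r_n,\qquad \sup_{y\in X}\Lambda_{y,h_n,m_n}(\Phi_n)\le\frac{b_n}2,\qquad m_n^{-1/2}+\omega(2s_n)\le\frac{b_n}n . \tag{10}$$

The series $f=\sum_nf_n$ converges uniformly on bounded sets to a 1-Lipschitz function. If $v\in A_k$, then every $f_n$ with $n\ge k$ is convex along $v$, so $D_v^2f\ge-R_k$ on $X$. The sets $A_k$ are open and cover $S_X$. Hence $f$ is d-weakly convex, with constants that depend on the direction only.

*Step 4. No local decomposition exists.* Let $y\in N_n$. By (4), (7) and (10), we have $\Lambda_{y,h_n,m_n}(f_n)=2b_n$. The sum of the earlier terms has seminorm at most $b_n/2$ by (10). The sum of the later terms has seminorm at most $b_n/2$ by (8). Thus

$$\Lambda_{y,h_n,m_n}(f)\ge b_n\qquad\text{for all }y\in N_n. \tag{11}$$

Suppose that $f=u_1-u_2$ on a ball meeting $Z$, where $u_1,u_2$ are continuous and $\omega$-semiconvex with constant $\rho$. Then $\Delta_vu_i(x)\ge-\rho\|v\|\,\omega(2\|v\|)$ whenever $x\pm v$ lie in the ball. The ball contains a point $y$ that belongs to $N_n$ for infinitely many $n$, and $u_1,u_2$ are bounded near $y$. By (9) and (10), there is $C$ such that, for all large $n$,

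$$\Lambda_{y,h_n,m_n}(f)\le\Lambda_{y,h_n,m_n}(u_1)+\Lambda_{y,h_n,m_n}(u_2)\le C\big(m_n^{-1/2}+\omega(2s_n)\big)\le\frac{Cb_n}n .$$

This contradicts (11). $\square$

**Corollary 12** *Let $X$ be an infinite dimensional Banach space.*

(i) *If $X$ fails directional cotype 2, then every operator $T$ that is maximal cyclically hypomonotone on a nonempty open connected set $U\subset\operatorname{dom}(T)$ is hypomonotone on $U$.*

(ii) *If $X$ has directional cotype 2, then some maximal cyclically hypomonotone operator with domain $X$ and bounded range is not hypomonotone. If in addition $X$ has an equivalent LUR norm, the operator can be chosen to be hypomonotone on no ball.*

**Proof** A locally Lipschitz function is weakly convex exactly when its Clarke subdifferential is hypomonotone. This standard fact follows from the proof of [4, Theorem 11], with $\delta$ and $\rho$ independent of $e$. Combine it with (H) and Theorem 11, taking $\omega(t)=t$. $\square$

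Separable spaces and reflexive spaces have equivalent LUR norms ([7]). The diagram collects some cases of Theorem 11. In it $f$ is locally Lipschitz and d-weakly convex, and $\Gamma$ is uncountable.

$$\boxed{\begin{array}{lcl}
\mathbb R^n&\Longrightarrow& f\text{ is weakly convex}\\[2pt]
X\text{ separable, }\dim X=\infty&\Longrightarrow& f\text{ may be nowhere weakly convex and nowhere d.c.}\\[2pt]
\ell_p(\Gamma),\ 1<p\le2&\Longrightarrow& f\text{ may be nowhere weakly convex and nowhere d.c.}\\[2pt]
\ell_\infty&\Longrightarrow& f\text{ need not be weakly convex}\\[2pt]
\ell_p(\Gamma),\ p>2;\quad c_0(\Gamma);\quad \ell_\infty/c_0&\Longrightarrow& f\text{ is weakly convex}
\end{array}}$$

**Remark 3.** On $\ell_2$ the example can be made $C^1$. Let $(e_n)$ be the standard basis and let $P_n$ be the orthogonal projection onto $e_n^\perp$. Put $w=(1+\|P_nx\|^2)^{-3/2}$ and

$$\widetilde G_n(x)=(1+\|P_nx\|^2)^{1/2}+\tfrac1{16}\,w\cos\langle x,e_n\rangle .$$

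Along a unit vector $v$, the first term has second derivative at least $w\|P_nv\|^2$. Also $|w'|\le3w/2$ and $|w''|\le4w$, so the second derivative of the last term is at most $w/2$ in absolute value. Hence $D_v^2\widetilde G_n\ge-1/2$, and $\widetilde G_n$ is $A_n$-convex for the exhaustion

$$A_n=\Big\{v\in S_X:\ \sup_{i\ge n}\langle v,e_i\rangle^2<\tfrac12\Big\}.$$

For small $c>0$, the smooth function $G_n(x)=c\,(\widetilde G_n(\pi x)-\widetilde G_n(0))$ has the properties in Lemma 9, with $h=e_n$. Use these functions, and singletons $N_n$, in the proof of Theorem 11. Then each $f_n$ is smooth and $\sum f_n'$ converges uniformly, so $f$ is of class $C^1$.

**Remark 4.** A function is *d-approximately convex* if the inequality defining approximate convexity holds on the directional neighborhoods used for d-weak convexity, with $\delta$ depending on $x_0$, $e$ and $\varepsilon$. This notion differs from approximate convexity in *every* infinite dimensional space, by a construction in the spirit of [2].

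Take a weak* null sequence $(x_n^*)$ of unit functionals and a smooth $b:\mathbb R\to[0,1]$ with $b(0)=1$ that vanishes outside $(-1,1)$. With $r_n=4^{-n}$, put

$$f(x)=\sup_n\ r_n\,b\big(x_n^*(x)/r_n-4\big).$$

Given $e$ and $\varepsilon$, there is a neighborhood of $e$ in $S_X$ along whose directions all but finitely many terms are $\frac\varepsilon2$-Lipschitz. The remaining terms have Lipschitz derivatives. So the Lipschitz function $f$ is d-approximately convex. However, if $x_n^*(h)=1$ and $\|h\|\le2$, then $f(4r_nh)\ge r_n$, while $f(3r_nh)$ and $f(5r_nh)$ are at most $r_n/4$. Thus $f$ is not approximately convex at $0$.
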